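\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]

\newcommand{\real}{\mathbb{R}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}

\title{\bf Dual Loomis-Whitney inequalities via Minkowski sums}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give simple proofs of the two main theorems of Hao and Jog, which bound the volume of a convex body and the surface area of a polyconvex set from below in terms of slices. The volume bound follows, with a better constant, from Barthe's transport argument applied to a Minkowski average of the slices. The surface area bound follows from the fundamental theorem of calculus applied to a truncated distance function. The latter proof takes half a page, gives a stronger inequality, and covers every compact set when surface area is understood as lower outer Minkowski content.
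\end{abstract}

\section{Introduction}

Geometric tomography \cite{Gar95} asks what can be learned about a set from its shadows and slices. Shadows limit how large a set can be: Loomis and Whitney \cite{LooWhi49} showed that $V_n(K)^{n-1} \leq \prod_{i=1}^n V_{n-1}(P_{e_i^\perp}K)$ for compact $K \subseteq \real^n$. Slices limit how small a convex body can be, as in the dual inequality of Meyer \cite{Mey88}:
\begin{equation}\label{eq: meyer}
V_n(K)^{n-1} \geq \frac{n!}{n^n}\prod_{i=1}^n V_{n-1}(K \cap e_i^\perp).
\end{equation}
For the surface area of a convex body, Betke and McMullen \cite{BetMul83} obtained
\begin{equation}\label{eq: betke}
V_{n-1}(\partial K)^2 \geq 4\sum_{i=1}^n V_{n-1}(P_{e_i^\perp}K)^2.
\end{equation}

Hao and Jog \cite{HaoJog19} proved two further lower bounds using information theory. The first \cite[Theorem 3]{HaoJog19} bounds the volume of a convex body by its largest slices parallel to a general family of subspaces. Its proof combines the entropic Brascamp-Lieb inequality, the log-concavity of marginals, and an entropy bound of Bobkov and Madiman. The second \cite[Theorem 7]{HaoJog19} bounds the surface area of a \emph{polyconvex} set, meaning a finite union of convex bodies, by the oscillation of its parallel slices. Its proof occupies most of their paper. It introduces an $L_1$-Fisher information, evaluates it for finite unions of polytopes as a surface integral, shows that the marginals of such sets are piecewise monotone, and reaches polyconvex sets by Hausdorff approximation and inclusion-exclusion.

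Since each of these is presented in \cite{HaoJog19} as a main result, we reprove both in full generality:
\begin{itemize}
\item \emph{Volume lower bounds:} Theorem \ref{thm: vol} comes from the fact that a convex body contains every Minkowski average of its slices, together with Barthe's inequality \cite{Bar98}. Entropy and log-concavity play no role. We include the proof of the case of Barthe's inequality that we need, so the only substantial result quoted is the existence of a smooth Brenier map. With that proof counted, the argument is longer on the page than the one in \cite{HaoJog19}; the saving is in the theorems it rests on.

\item \emph{Surface area lower bounds:} Theorem \ref{thm: surface} is the principal simplification. All the steps listed above are replaced by one observation: a truncated distance function converges to the indicator of a compact set at \emph{every} point, and so recovers every slice. The proof needs only calculus for Lipschitz functions, and makes no use of convexity.
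\end{itemize}

The tools are not new. Liakopoulos \cite{Lia18}, following a suggestion of Barthe, used Barthe's inequality to generalize \eqref{eq: meyer} to slices through a common point by subspaces that decompose the identity. Alonso-Guti\'errez et al.\ \cite{AloEtal20} treated subspaces generated by a basis, and in that setting they use the same passage to orthogonal complements as we do. We apply these ideas to general subspaces and to slices that need not meet. The truncated distance function is the standard device for comparing gradient integrals with Minkowski content; see, for example, Ambrosio et al.\ \cite{AmbEtal17}. The estimate we apply to it is essentially the case $p=1$ of Carlen's inequality for marginals \cite{Car91}, which was also the starting point of Hao and Jog.

Section \ref{section: volume} treats volumes and Section \ref{section: surface} treats surface areas; the two can be read independently. Section \ref{section: end} contains closing remarks.

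\paragraph{Notation:} We write $[n] = \{1, \dots, n\}$, and $e_1, \dots, e_n$ for the standard basis. The symbols $V_k$, $B_n$ and $\oplus$ stand for $k$-dimensional volume, the closed Euclidean unit ball, and Minkowski addition. A convex body is a compact convex set of positive volume. For a subspace $E$, let $P_E$ be the orthogonal projection onto $E$. We write $Q \succ 0$ if $Q$ is symmetric and positive definite, and $Q_E$ for the operator $P_E Q|_E$ on $E$. In dimension zero, volume is counting measure and determinants equal $1$.

\section{Volume bounds}\label{section: volume}

We first recall Barthe's lower bound for the volume of a sum of lower dimensional sets, and then apply it to slices.

\subsection{Background on the reverse Brascamp-Lieb inequality}

The Gaussian Brascamp-Lieb constant of subspaces $E_1, \dots, E_m \subseteq \real^n$ and weights $c_1, \dots, c_m > 0$ is
\begin{equation}\label{eq: Mg}
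M_g(E,c) = \frac12 \sup_{Q \succ 0} \Big( \log\det Q - \sum_{j=1}^m c_j \log\det Q_{E_j} \Big).
\end{equation}
This is the constant $M_g$ of \cite{HaoJog19}, because a Gaussian vector with covariance $Q/(2\pi e)$ has entropy $\frac12\log\det Q$. If it is finite, then rescaling $Q$ shows that
\begin{equation}\label{eq: scaling}
\sum_{j=1}^m c_j \dim E_j = n.
\end{equation}

We quote one result, the existence of the Brenier map together with Caffarelli's regularity theorem. For a Gaussian source, see \cite[Theorem 1.3]{AleEtal99} or \cite{CorFig19}.

\begin{theorem}[Brenier, Caffarelli]\label{thm: brenier}
Let $g$ be a Gaussian probability density on $\real^k$ and let $A \subseteq \real^k$ be a convex body. There is a convex function $\varphi \in C^2(\real^k)$ with $\nabla\varphi(\real^k) \subseteq A$ and $\det\nabla^2\varphi = V_k(A)\, g$.
\end{theorem}

We also need a standard consequence of definition \eqref{eq: Mg}.

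\begin{lemma}[Proof in Appendix \ref{proof: det}]\label{lemma: det}
Let $F_j \subseteq \real^n$ be subspaces of dimensions $k_j$ and let $d_j > 0$, for $j \in [m]$. Suppose $M = M_g(F,d)$ is finite. Then
\[
\kappa := \inf \frac{\det\big(\sum_j d_j H_j P_{F_j}\big)}{\prod_j (\det H_j)^{d_j}} \geq e^{-2M},
\]
where the infimum is over all choices of operators $H_j \succ 0$ on $F_j$.
\end{lemma}

\begin{theorem}[Barthe \cite{Bar98}]\label{thm: barthe}
In the setting of Lemma \ref{lemma: det}, nonempty compact convex sets $A_j \subseteq F_j$ satisfy
\[
V_n(d_1A_1 \oplus \dots \oplus d_mA_m) \geq e^{-M}\prod_{j=1}^m V_{k_j}(A_j)^{d_j}.
\]
\end{theorem}

The proof below is Barthe's, specialized to convex sets.

\begin{proof}
We may assume that each $V_{k_j}(A_j)$ is positive. Fix $H_j \succ 0$ on $F_j$, and let $\varphi_j$ be given by Theorem \ref{thm: brenier} for $A_j$ and the density $g_j(y) = (\det H_j)^{1/2} e^{-\pi\, y \cdot H_j y}$. The convex function $\Phi(x) = \sum_j d_j \varphi_j(P_{F_j}x)$ has its gradient in $A = d_1A_1 \oplus \dots \oplus d_mA_m$. The definition of $\kappa$, applied to the Hessians of the $\varphi_j$, gives
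\[
\det\nabla^2\Phi(x) \geq \kappa \prod_j \big(V_{k_j}(A_j)\, g_j(P_{F_j}x)\big)^{d_j} > 0.
\]
Thus $\Phi$ is strictly convex and $\nabla\Phi$ is injective. Changing variables and evaluating a Gaussian integral,
\[
V_n(A) \geq \int_{\real^n}\det\nabla^2\Phi \geq \kappa \left(\frac{\prod_j(\det H_j)^{d_j}}{\det\big(\sum_j d_jH_jP_{F_j}\big)}\right)^{1/2} \prod_j V_{k_j}(A_j)^{d_j}.
\]
The supremum over the $H_j$ of the coefficient on the right is $\sqrt\kappa \geq e^{-M}$.
\end{proof}

\subsection{Volume bounds using slices}

Let $C = \sum_j c_j$. By \eqref{eq: scaling}, a finite constant $M_g(E,c)$ forces $C>1$, unless every $E_j$ is $\real^n$. In that case $C=1$, and the exponent $1/(C-1)$ in \cite[Theorem 3]{HaoJog19} is undefined. So the outer inequality in \eqref{eq: vol} is that theorem at full strength.

\begin{theorem}\label{thm: vol}
Let $K \subseteq \real^n$ be a convex body. For $j \in [m]$, let $E_j$ be a subspace of dimension $r_j$ and let $c_j > 0$. Suppose that $M_g = M_g(E,c)$ is finite and that $C = \sum_j c_j > 1$. Put
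\[
S_{\max}(j) = \sup_{t \in E_j} V_{n-r_j}\big(K \cap (E_j^\perp + t)\big).
\]
Then
\begin{equation}\label{eq: vol}
V_n(K)^{C-1} \geq \Big(1-\frac1C\Big)^{n(C-1)} e^{-M_g}\prod_{j=1}^m S_{\max}(j)^{c_j} \geq e^{-n-M_g}\prod_{j=1}^m S_{\max}(j)^{c_j}.
\end{equation}
\end{theorem}

\begin{proof}
Set $F_j = E_j^\perp$ and $d_j = c_j/(C-1)$. For $Q \succ 0$ and $G = Q^{-1}$, Jacobi's identity for complementary minors reads $\det G_{F_j} = \det Q_{E_j}/\det Q$. Therefore
\[
(C-1)\Big(\log\det G - \sum_j d_j\log\det G_{F_j}\Big) = \log\det Q - \sum_j c_j\log\det Q_{E_j},
\]
and so $M_g(F,d) = M_g/(C-1)$.

Take any nonempty slices $K \cap (F_j + t_j) = A_j + t_j$, where $A_j \subseteq F_j$. By convexity, $K$ contains their Minkowski average with weights $c_j/C$. This average is a translate of $(1-1/C)(d_1A_1 \oplus \dots \oplus d_mA_m)$, so Theorem \ref{thm: barthe} gives
\[
V_n(K) \geq \Big(1-\frac1C\Big)^n e^{-M_g/(C-1)} \prod_j V_{n-r_j}(A_j)^{c_j/(C-1)}.
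\]
Take the supremum over the $t_j$ and raise to the power $C-1$. The second inequality in \eqref{eq: vol} holds because $(1+\frac{1}{C-1})^{C-1} \leq e$.
\end{proof}

For $E_j = \real e_j$ and $c_j = 1$, the constant in the first inequality is $(1-1/n)^{n(n-1)}$. It improves on the constant $e^{-n}$ of \cite{HaoJog19}, but does not reach the sharp value in \eqref{eq: meyer}. The gain is larger for small $C$: when $C=2$, the factor $e^{-n}$ becomes $2^{-n}$.

\section{Surface area bounds}\label{section: surface}

For a nonempty compact set $K \subseteq \real^n$, we take the surface area to be the lower outer Minkowski content,
\begin{equation}\label{eq: minkowski}
V_{n-1}(\partial K) = \liminf_{\epsilon \to 0^+} \frac{V_n(K \oplus \epsilon B_n) - V_n(K)}{\epsilon}.
\end{equation}
This is the definition in \cite[equation (13)]{HaoJog19}, with a lower limit in place of the limit so that it applies to all such $K$.

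\subsection{Surface area bounds using slices}

For polyconvex $K$, the outer inequality in \eqref{eq: surface} is \cite[Theorem 7]{HaoJog19}.

\begin{theorem}\label{thm: surface}
Let $K \subseteq \real^n$ be nonempty and compact. For each $i \in [n]$, take $M_i \geq 0$ positions $t^i_1 < \dots < t^i_{M_i}$, and let $\alpha^i_j = V_{n-1}(K \cap \{x_i = t^i_j\})$. Set $\alpha^i_0 = \alpha^i_{M_i+1} = 0$ and
\[
D_i = \sum_{j=0}^{M_i} |\alpha^i_j - \alpha^i_{j+1}|.
\]
Then the surface area \eqref{eq: minkowski} satisfies
\begin{equation}\label{eq: surface}
V_{n-1}(\partial K) \geq \Big(\sum_{i=1}^n D_i^2\Big)^{1/2} \geq \frac{1}{\sqrt n}\sum_{i=1}^n D_i.
\end{equation}
\end{theorem}

\begin{proof}
For $\epsilon > 0$, consider the compactly supported function
\[
f_\epsilon(x) = \max\Big\{0,\ 1 - \frac{\dist(x,K)}{\epsilon}\Big\}.
\]
It is $(1/\epsilon)$-Lipschitz, so its gradient exists almost everywhere and has length at most $1/\epsilon$. Where it exists, the gradient is zero on $K$ and outside $K \oplus \epsilon B_n$, since $f_\epsilon$ takes its maximum or its minimum there. Hence
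\begin{equation}\label{eq: gradient}
\int_{\real^n} \|\nabla f_\epsilon\| \leq \frac{V_n(K \oplus \epsilon B_n) - V_n(K)}{\epsilon}.
\end{equation}

Extend each list of positions by a first term $t^i_0$ and a last term $t^i_{M_i+1}$, so far out that their hyperplanes miss $K$. The fundamental theorem of calculus on each line parallel to $e_i$ gives, for $0 \leq j \leq M_i$,
\begin{equation}\label{eq: slab}
\bigg|\int_{\{x_i = t^i_j\}} f_\epsilon - \int_{\{x_i = t^i_{j+1}\}} f_\epsilon\bigg| \leq \int_{\{t^i_j < x_i < t^i_{j+1}\}} |\partial_i f_\epsilon|.
\end{equation}
Since $K$ is closed, $f_\epsilon$ decreases to the indicator of $K$ at every point as $\epsilon \downarrow 0$. By dominated convergence on each hyperplane, the left side of \eqref{eq: slab} tends to $|\alpha^i_j - \alpha^i_{j+1}|$. The slabs are disjoint, so summing over $j$ yields
\begin{equation}\label{eq: direction}
D_i \leq \liminf_{\epsilon \to 0^+}\int_{\real^n} |\partial_i f_\epsilon|.
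\end{equation}

Now let $w$ be a unit vector with nonnegative entries. By \eqref{eq: direction}, the Cauchy-Schwarz inequality, and \eqref{eq: gradient},
\[
\sum_i w_iD_i \leq \liminf_{\epsilon \to 0^+}\int_{\real^n} \sum_i w_i|\partial_i f_\epsilon| \leq \liminf_{\epsilon \to 0^+}\int_{\real^n}\|\nabla f_\epsilon\| \leq V_{n-1}(\partial K).
\]
The maximum of the left side over $w$ is $(\sum_i D_i^2)^{1/2}$, and its value at $w_i = 1/\sqrt n$ is the last term of \eqref{eq: surface}.
\end{proof}

\begin{remark}
Hao and Jog point out an obstacle to working with the marginal density of $K$ \cite[Remark 3.1]{HaoJog19}. For $K = [0,1]^2 \cup [1,2]^2$, the vertical slices over $[0,2]$ have length $1$, except for one of length $2$. Integrals of the marginal cannot detect that slice. The proof above does detect it, because we restrict to the hyperplane before letting $\epsilon \to 0$. This is why no continuity or monotonicity of the slice sizes has to be arranged.
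\end{remark}

\begin{remark}
For a union $K = K_1 \cup \dots \cup K_p$ of convex bodies, \eqref{eq: surface} also holds if surface area is read as the Hausdorff measure $\mathcal H^{n-1}(\partial K)$. Partition $\partial K$ into Borel sets $\beta_l \subseteq \partial K_l$. Each point of $(K \oplus \epsilon B_n) \setminus K$ has a nearest point of $K$ in some $\beta_l$, and this is also its nearest point of $K_l$. By the local Steiner formula \cite[Section 4.2]{Sch14}, the points of $(K_l \oplus \epsilon B_n) \setminus K_l$ whose nearest point of $K_l$ lies in $\beta_l$ have volume $\epsilon\mathcal H^{n-1}(\beta_l) + O(\epsilon^2)$. Summing over $l$ shows that \eqref{eq: minkowski} is at most $\mathcal H^{n-1}(\partial K)$.
\end{remark}

\subsection{General directions and sharpness}

The extension to other directions described after \cite[Theorem 7]{HaoJog19} needs no new argument. Let $u_1, \dots, u_m$ be unit vectors, and form $D(u_k)$ from slices parallel to $u_k^\perp$ as in Theorem \ref{thm: surface}. Inequality \eqref{eq: direction} in rotated coordinates reads $D(u_k) \leq \liminf_{\epsilon \to 0^+} \int |u_k \cdot \nabla f_\epsilon|$. Summing and using \eqref{eq: gradient},
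\[
\sum_{k=1}^m D(u_k) \leq V_{n-1}(\partial K)\, \max_{\|v\|=1}\sum_{k=1}^m |u_k \cdot v|.
\]

Both inequalities in \eqref{eq: surface} are equalities for the crosspolytope $\{\sum_i |x_i| \leq 1\}$ and its central coordinate slices. There $D_i = 2^n/(n-1)!$, and the surface area is $2^n\sqrt n/(n-1)!$. For any convex body the slice sizes are unimodal, so $D_i \leq 2V_{n-1}(P_{e_i^\perp}K)$ and \eqref{eq: surface} also follows from \eqref{eq: betke}. Theorem \ref{thm: surface} may thus be viewed as a counterpart of the Betke-McMullen inequality for slices of nonconvex sets.

\section{Conclusion}\label{section: end}

Each bound of Hao and Jog comes from comparing $K$ with a Minkowski sum: an average of slices lying inside $K$ for the volume, and the neighborhood $K \oplus \epsilon B_n$ for the surface area. We have not addressed two natural questions. One is whether the factorial constants of Liakopoulos \cite{Lia18} remain valid for slices without a common point. The other is which compact sets give equality in the first inequality of \eqref{eq: surface}.

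\appendix
\section{Proof of Lemma \ref{lemma: det}}\label{proof: det}

Let $H = \sum_j d_jH_jP_{F_j}$, which is symmetric and positive semidefinite, and let $G = (H + \eta I)^{-1}$ with $\eta > 0$. The eigenvalues of $H_jG_{F_j}$ are positive. Applying $\log s \leq s - 1$ to them, and using $\sum_j d_jk_j = n$ from \eqref{eq: scaling}, we get
\[
\sum_j d_j\log\det(H_jG_{F_j}) \leq \sum_j d_j\big(\tr(H_jG_{F_j}) - k_j\big) = \tr(HG) - n \leq 0.
\]
By the definition of $M$, it follows that
\[
\sum_j d_j\log\det H_j \leq -\sum_j d_j\log\det G_{F_j} \leq 2M + \log\det(H + \eta I).
\]
Exponentiating and letting $\eta \to 0$ proves the lemma. \qed

\end{document}
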